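\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\CDPC}{\textbf{CDPC}}
\newcommand{\GCOPC}{\textbf{GCOPC}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\pmax}{\pi_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Threshold analysis and average-case resolution of the data classification problem with private characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the data classification problem with private characteristics, an adaptive interview has to find out whether a respondent is fit while keeping the probability of each private characteristic inside a given interval. The problem is NP-complete. We ask how many additional questions must be available because of the privacy requirement when the answers of the $n$ candidate types are random. If the private characteristics are independent of the answers, we prove that none are needed: with high probability, a private interview that never errs exists as soon as any classifier that never errs exists. For uniform binary answers this happens at about $2\log_2 n$ questions. If the private characteristics may depend on the answers arbitrarily, there is a sharp threshold at $(\log_2 n/\Delta)^2$ uniform binary questions, where $\Delta$ is the privacy margin measured in Gaussian quantiles. Above it, every choice of private characteristics can be protected with no loss of accuracy. Below it, some choice makes every private interview asymptotically no better than asking nothing. Polynomial-time algorithms attain both thresholds. Finally, if everybody must be asked the same questions, the first threshold rises to $2^{\Theta(n/\log n)}$.
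\end{abstract}

\section{Introduction}

An interviewer who wants to learn one thing about a person usually learns others too. Pantoja, Rodr\'iguez, Rubio and Segura~\cite{PRRS} turned this difficulty into a combinatorial problem. A public table lists several types of candidates, with their answers, their fitness for a job and their private characteristics. One looks for a decision tree, called an \emph{interview}, that predicts fitness and keeps the ratio of candidates with each private characteristic inside an interval $[a,b]$ at every node.

They proved that the problem is NP-complete, and tested heuristics on fifty random tables with a few thousand types and a few hundred questions. The \emph{goodness} of an interview is its accuracy at its worst leaf. Their greedy algorithm had average goodness $0.55$, close to the minimum $1/2$. Yet their best genetic algorithm reached goodness $1$ on twenty of the tables, so on those tables privacy cost no accuracy at all.

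This suggests measuring the cost of privacy by another resource, namely the number of questions in the table. Suppose that a company adds questions to its table one at a time. At some moment no fit type answers exactly like an unfit one, and from then on fitness can be determined by asking everything. But asking everything identifies almost every respondent, and so discloses their private characteristics. \emph{How many more questions must the company collect before it can determine fitness privately?}

We study this question for random answers. We assume that the fit group and the unfit group each respect the privacy interval with some margin. Apart from the margin, this assumption is necessary. Our contributions are:
(1) a hitting time theorem, by which no additional question is needed when the private characteristics are independent of the answers;
(2) a sharp threshold, with its exact constant, when they depend on the answers in the worst possible way;
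(3) deterministic polynomial-time algorithms that reach goodness $1$ down to both thresholds; and
(4) the threshold for non-adaptive questionnaires, a variant proposed for future study in~\cite{PRRS}, up to a constant in the exponent.

After a discussion of earlier work, Section~\ref{sec:def} sets up the model. Section~\ref{sec:analysis} explains and states the results, Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:concl} discusses consequences and limitations. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related work}

We know of no earlier probabilistic analysis of this problem, and of no polynomial-time algorithm for it with an average-case guarantee. Besides~\cite{PRRS}, four lines of work are close to ours.

\paragraph{Random search.} R\'enyi~\cite{Renyi61,Renyi65} showed that about $2\log_2 n$ random binary questions distinguish $n$ objects. This is also the height of a random trie, which is well understood for non-uniform answers too~\cite{Pittel,DMS}. Our baseline without privacy is the two-class version of this classical quantity, and we claim no novelty for its limit law. Those works isolate each object, which a private interview is forbidden to do. The form of our first theorem, in which a structure appears when its most obvious obstruction disappears, is borrowed from random graphs~\cite{Bollobas}.

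\paragraph{Partitions with controlled disclosure.} Requiring each class of a partition to resemble the population in a sensitive attribute is the idea of $t$-closeness~\cite{LLV}, and anonymous partitions are often built recursively~\cite{Mondrian}. Deng, Diana, Kearns and Roth~\cite{DDKR} learn decision trees under a similar constraint in order to select balanced cohorts. None of these works requires the classes to be pure in a second label. Aggarwal~\cite{Aggarwal} showed that many attributes make anonymous publication difficult. For an interviewer, who chooses which attributes to look at, many attributes are an advantage.

\paragraph{Private sequential learning.} The number of additional queries that privacy requires is also studied in~\cite{TXX,XXY,SunZhou}. There the questioner may learn everything, and the adversary is an eavesdropper who sees the queries. Here the secret has to be kept from the questioner.

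\paragraph{Boolean functions and discrepancy.} Half-spaces asymptotically maximize the average correlation of a set with the coordinates of the cube. This is the principle behind the level-one inequalities in~\cite{KKMO} and~\cite[Chapter~5]{OD}, and majority is also near-extremal for how quickly random restrictions decide a function of small influences~\cite{EWW}. We prove an empirical version of this principle that holds at all upper nodes of all interviews. We combine it with the hyperbolic cosine potential of Spencer~\cite{Spencer}.

\section{Definition of the problem}
\label{sec:def}

We first show on a small table why privacy can require additional questions, and then give the random model.

\subsection{Informal example}

Consider Table~\ref{tab:ex}, with one candidate of each type and $[a,b]=[0.4,0.6]$. Questions 1 and 2 together identify every type, so they determine fitness. They cannot do so privately. Question 2 reveals the private characteristic. Question 1 is harmless, but it leaves the pairs $\{1,4\}$ and $\{2,3\}$, and splitting either pair identifies its members.

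\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
\textbf{Type}&\textbf{Question 1}&\textbf{Question 2}&\textbf{Private}&\textbf{Fitness}\\\hline
1&Yes&Yes&Yes&Fit\\\hline
2&No&No&No&Fit\\\hline
3&No&Yes&Yes&Unfit\\\hline
4&Yes&No&No&Unfit\\\hline
\end{tabular}
\caption{Fitness can be determined, but not privately}
\label{tab:ex}
\end{table}

The company must wait for a question that splits the table exactly into $\{1,2\}$ and $\{3,4\}$. In a large table, every branch of the interview has to end with a coincidence of this kind.

\subsection{Formal definition of the random model}

We fix integers $r,W\ge1$, a number $\gamma\in(0,1/2]$, and rationals
\[0<a<a'<b'<b<1.\]
We also fix a set $\A$ of $q\ge2$ answers and a distribution $\pi$ on $\A$ with positive rational probabilities. Its least and greatest values are $\pmin$ and $\pmax$, and $\|\pi\|_k=(\sum_x\pi(x)^k)^{1/k}$. All implicit constants may depend on these parameters. We write $[n]=\{1,\dots,n\}$ and
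\[h=\log_2 n.\]
\emph{With high probability} (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

\begin{definition}
A \emph{population} consists of the candidate types $[n]$, their quantities $g_i\in\{1,\dots,W\}$, a partition of $[n]$ into unfit types $F_0$ and fit types $F_1$, and private characteristics $P_1,\dots,P_r\subseteq[n]$. For $C\subseteq[n]$ let $g(C)=\sum_{i\in C}g_i$ and, if $C\ne\emptyset$,
\[\rho_\ell(C)=g(C\cap P_\ell)/g(C).\]
A nonempty set $C$ is \emph{safe} if $\rho_\ell(C)\in[a,b]$ for all $\ell$, and \emph{pure} if it lies in $F_0$ or in $F_1$. The population is \emph{admissible} if $|F_u|\ge\gamma n$ and $\rho_\ell(F_u)\in[a',b']$ for $u=0,1$ and all $\ell$.
\end{definition}

\begin{definition}
The answers $X_{ij}$ of the types $i\in[n]$ to the questions $j=1,2,\dots$ are independent with law $\pi$, and are known to the designer of the interview. An \emph{interview} is a tree of sets with root $[n]$. Each internal node is labelled with a question not asked above it, and its children are the nonempty classes into which the answers divide it. The interview is \emph{private} if all its leaves are safe, and \emph{perfect} if they are all safe and pure. Its \emph{goodness} is the minimum over its leaves $C$ of $\max_u g(C\cap F_u)/g(C)$.
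\end{definition}

Thus a perfect interview is a solution of the decision problem \CDPC\ of~\cite{PRRS} with its most demanding accuracy thresholds, $x=0$ and $y=1$. It is also a solution of goodness $1$ of the optimization problem \GCOPC.\footnote{In~\cite{PRRS} each private characteristic is itself a question. Since $0<a<b<1$, no private interview asks it, so we do not count these questions. Types that happen to agree on everything can be merged, as \GCOPC\ allows, without affecting any interview.}

A disjoint union of safe sets is safe. Hence all nodes of a private interview are safe, as observed in~\cite{PRRS}. For the same reason, a perfect interview can exist only if $F_0$ and $F_1$ are safe. A second necessary condition is that the questions \emph{separate} the population, meaning that no fit type agrees with an unfit type on all of them. We define
\begin{align*}
\tau&=\min\{m:\text{questions }1,\dots,m\text{ separate the population}\},\\
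\tau^*&=\min\{m:\text{there is a perfect interview on questions }1,\dots,m\}.
\end{align*}
Always $\tau\le\tau^*$, and the difference is the cost of privacy.

\section{Threshold analysis}
\label{sec:analysis}

\subsection{Origin of the thresholds}

Assume for this informal discussion that the answers are uniform and binary, and suppose first that the population is fixed before they are drawn. During the first $h-O(\log h)$ questions the remaining set is a large random sample, so nothing is learned about fitness or about the private characteristics. The difficulty lies below that depth. We would like to continue down to representative sets of constant size, and then find for each of them a question that coincides with fitness on it.

With only about $2h$ questions, this plan meets an obstacle. There are fit and unfit types that differ in very few answers, and there are other small groups with strongly dependent answers. If such a group survives to the bottom of the tree, the question that we need may not exist. However, a node of size about $2^{\sqrt h}$ contains only $o(\sqrt h)$ types with such dependences, and almost $\sqrt h$ harmless questions can still be asked there. We spend some of them on sending these types to different branches.

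Suppose now that the private characteristic is a function of the answers, say whether most of the $m$ answers are \emph{Yes}. Each \emph{Yes} moves its probability by about $1/\sqrt m$ on the scale of Gaussian quantiles. Since about $h$ questions are needed to learn anything about fitness, some branch moves it by $h/\sqrt m$. We show that no private characteristic forces a larger movement, even when several have to be protected at once.

\subsection{Results of the analysis}

\begin{theorem}[Independent private characteristics]
\label{thm:hit}
For every admissible population fixed before the answers are drawn, w.h.p.
\[\tau^*=\tau.\]
Moreover, uniformly in $m$,
\[\Pr(\tau^*\le m)=\exp\bigl(-|F_0|\,|F_1|\,\|\pi\|_2^{2m}\bigr)+o(1).\]
W.h.p.\ a deterministic polynomial-time algorithm finds a perfect interview on the first $\tau$ questions. Its depth is $\log_{1/\pmax}n+O(\log\log n)$, within $O(\log\log n)$ of the least depth of any interview on these questions with pure leaves, private or not.
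\end{theorem}

The limit law does not involve the privacy interval or the number of private characteristics. The interval does matter in the next result. Let $\Phi$ be the standard normal distribution function, let $z=\Phi^{-1}$, and set
\[\Delta=\min\{z(a')-z(a),\ z(b)-z(b')\},\qquad m^*=\Bigl(\frac{\log_2 n}{\Delta}\Bigr)^2.\]

\begin{theorem}[Arbitrary private characteristics]
\label{thm:adv}
Let there be $m$ questions with uniform binary answers. Let the quantities and the classes $F_0,F_1$, with $|F_u|\ge\gamma n$, be fixed before the answers are drawn, and fix $\kappa\in(0,1)$.
\begin{enumerate}
\item[(a)] If $m\ge(1+\kappa)m^*$, then w.h.p.\ the table has the following property. For \emph{every} choice of $P_1,\dots,P_r$ that makes the population admissible, a perfect interview exists, and a deterministic polynomial-time algorithm finds one.
\item[(b)] If $m\le(1-\kappa)m^*$, then w.h.p.\ there is a choice $P_1=\dots=P_r$ that makes the population admissible and for which every private interview has goodness at most $\max_u g(F_u)/g([n])+o(1)$.
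\end{enumerate}
\end{theorem}

Up to $o(1)$, the bound in (b) is the goodness of asking nothing. For example, if characteristics of prevalence about $30\%$ must be kept between $20\%$ and $40\%$, then $\Delta\approx0.27$. The two thresholds are then about $2\log_2 n$ and $14(\log_2 n)^2$.

A \emph{questionnaire} is a set of questions put to every respondent. It is \emph{perfect} if every class of types that answer it identically is safe and pure. Without privacy, questionnaires can classify as soon as interviews can. With privacy the situation is very different. Let $H$ be the binary entropy function.

\begin{theorem}[Non-adaptive questionnaires]
\label{thm:non}
Let there be $m$ questions with uniform binary answers, let an admissible population be fixed before they are drawn, and fix $\kappa>0$.
\begin{enumerate}
\item[(a)] If $\log_2 m\ge(1+\kappa)\,n/\log_2 n$, then w.h.p.\ a perfect questionnaire exists.
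\item[(b)] If $\log_2 m\le\frac15H(\gamma)\,n/\log_2 n$, then w.h.p.\ none exists.
\end{enumerate}
\end{theorem}

\section{Algorithmic resolution}
\label{sec:alg}

Both algorithms first reduce the population to sets of polylogarithmic size, and then call the same finishing procedure. They use a large constant $L$, supplied by Lemma~\ref{lem:finish}, and the tolerance $\eps=h^{-1/5}$. An algorithm reports failure if one of its instructions cannot be carried out or if its final tree is not perfect.

\subsection{Finishing procedure}

The \emph{profile} of type $i$ is the vector $v_i\in[0,1]^d$, $d=2(r+1)$, with coordinates
\[\frac{g_i}{W}\,\mathbf 1[i\in F_u]\quad\text{and}\quad\frac{g_i}{W}\,\mathbf 1[i\in F_u\cap P_\ell]\qquad(u=0,1;\ \ell=1,\dots,r).\]
Let $v(C)$ be the mean of $v_i$ over $i\in C$. If question $j$ divides $C$ into the classes $C_x$, $x\in\A$, its \emph{score} is
\[\sum_{x\in\A}\Biggl[\Bigl(\frac{|C_x|}{|C|}-\pi(x)\Bigr)^2+\Bigl\|\frac1{|C|}\sum_{i\in C_x}\bigl(v_i-v(C)\bigr)\Bigr\|_2^2\Biggr].\]
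A low score means that every class is a scaled-down copy of $C$. The procedure \textsc{Finish}$(C)$ is the following.
\begin{enumerate}
\item If $|C|>L$, ask a question of least score, failing if it does not split $C$. Apply \textsc{Finish} to each child.
\item If $|C|\le L$, ask a question that divides $C$ exactly into $C\cap F_0$ and $C\cap F_1$.
\end{enumerate}

\subsection{Algorithm for independent private characteristics}
\label{sec:alg1}

A \emph{pattern} $Q$ assigns answers $x_1,\dots,x_t$ to $t$ distinct questions. Its \emph{cell} $C_Q$ is the set of types that give these answers. Its \emph{mass} is the expected size of the cell, $M_Q=n\,\pi(x_1)\cdots\pi(x_t)$. Every node of an interview is the cell of the pattern leading to it.

\begin{definition}
Let $J$ be a nonempty finite set of questions. For $S\subseteq[n]$, let $\nu_S$ be the distribution on $\A^S$ of the column $(X_{ij})_{i\in S}$ when $j$ is uniform in $J$. A type $i\notin S$ is \emph{surprising given $S$} if
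\[\|\nu_{S\cup\{i\}}-\nu_S\otimes\pi\|_1>\eps.\]
A type $i\in D$ is \emph{$J$-special in $D$} if it is surprising given some $S\subseteq D\setminus\{i\}$ with $|S|<L$.
\end{definition}

If the available questions do not separate the population, the algorithm answers that no perfect interview exists. Otherwise it keeps only the first $m=\tau$ questions and proceeds as follows on every branch.
\begin{enumerate}
\item Ask questions $1,2,\dots,t$, stopping as soon as the mass is at most $2^{\sqrt h}$. Let $J=\{t+1,\dots,m\}$ and mark the types that are $J$-special in the current node.
\item While the current node contains two marked types that disagree on one of the $m$ questions, ask such a question.
\item Ask unused questions until the mass is at most $h^9$.
\item Call \textsc{Finish}.
\end{enumerate}
The tree has at most $n$ leaves and depth at most $m$, and marking inspects $O(n^L)$ tuples. Hence the running time is polynomial.

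\subsection{Algorithm for arbitrary private characteristics}
\label{sec:alg2}

Keep $m=\lceil(1+\kappa)m^*\rceil$ questions. Let $t^*=\lfloor h-8\log_2h\rfloor$ and $\alpha=h^{1/4}$, and define
\[\Psi(C)=\sum_{u,\ell}\cosh\Bigl(\alpha\bigl[z(\rho_\ell(C\cap F_u))-z(\rho_\ell(F_u))\bigr]\Bigr),\]
with $\Psi(C)=\infty$ if some ratio is undefined, $0$ or $1$.
\begin{enumerate}
\item At each node of depth less than $t^*$, ask an unused question that minimizes the larger of the values of $\Psi$ on its two answer classes.
\item At depth $t^*$, call \textsc{Finish}.
\end{enumerate}
It is enough to evaluate $\Psi$ with relative error $h^{-2}$, so this algorithm also runs in polynomial time.

\section{Conclusions and future work}
\label{sec:concl}

With uniform binary answers, perfect private classification needs about $2\log_2n$ available questions if the private characteristics are independent of the answers, exactly as many as perfect classification alone. It needs about $(\log_2n/\Delta)^2$ if they are arbitrary, and $2^{\Theta(n/\log n)}$ if they are independent but the interview cannot adapt.

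The greedy algorithm of~\cite{PRRS} chooses the permitted question that is most informative about fitness. Ours do nearly the opposite: they keep every internal node representative, and learn fitness from the last answer. Theorem~\ref{thm:hit} also shows that goodness $1$ is attainable when the answers are pure noise. This is legitimate in the model, where the respondent always belongs to the table. It does mean that high goodness alone is no evidence that an interview will work on anybody else.

Our results are asymptotic and the proofs need very large $n$, so they do not determine the optimum of the particular benchmarks of~\cite{PRRS}. We also leave open what happens when the interval $[a,b]$ shrinks or $r$ grows with $n$, and when fit and unfit types draw their answers from different distributions.

\appendix
\section{Proofs of the thresholds}
\label{sec:proofs}

We begin with three lemmas and then prove the theorems in order. Throughout, $n$ is sufficiently large.

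\subsection{Large cells and small cells}

We use the Chernoff bound in the following form. If $Z$ is a sum of independent variables in $[0,1]$ with $\mathbb EZ\le M$, and $0<\delta\le1$, then
\begin{equation}\label{eq:chernoff}
\Pr(|Z-\mathbb EZ|\ge\delta M)\le2e^{-\delta^2M/3}.
\end{equation}

Consider the first $m$ questions and let $X_i=(X_{i1},\dots,X_{im})$. Call a pattern on these questions \emph{heavy} if its mass is at least $h^8$. A \emph{test} is a pair $(w,R)$ with $w\in[0,W]^n$ and $R\subseteq\A^m$. Let $\bar w=\frac1n\sum_iw_i$.

\begin{lemma}\label{lem:cells}
Let $m\le h^3$, and fix at most $e^{h^3}$ tests before the answers are drawn. With probability at least $1-1/n$, for each of these tests and every heavy pattern $Q$,
\[\Bigl|\frac1{M_Q}\sum_{i\in C_Q}w_i\,\mathbf 1[X_i\in R]-\bar w\,\Pr(X_1\in R\mid 1\in C_Q)\Bigr|\le Wh^{-2}.\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:chernoff} to the variables $(w_i/W)\mathbf 1[i\in C_Q,\,X_i\in R]$, with $M=M_Q$ and $\delta=h^{-2}$. Each estimate fails with probability at most $2e^{-h^4/3}$, and there are at most $(q+1)^me^{h^3}=e^{O(h^3)}$ estimates.
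\end{proof}

We always include the tests with $R=\A^m$ and $w_i=1$ or $w_i=g_i\mathbf 1[i\in F_u]$. They give, uniformly over heavy $Q$,
\begin{equation}\label{eq:size}
|C_Q|=(1+o(1))M_Q,\qquad g(C_Q\cap F_u)=(1+O(h^{-2}))\,M_Q\,\frac{g(F_u)}n.
\end{equation}
In particular, heavy cells contain both fit and unfit types. When the private characteristics are fixed in advance, we also include $w_i=g_i\mathbf 1[i\in F_u\cap P_\ell]$ and obtain
\begin{equation}\label{eq:ratio}
\rho_\ell(C_Q\cap F_u)=\rho_\ell(F_u)+o(1).
\end{equation}

\begin{lemma}\label{lem:surprise}
Fix $J$, a set $S$ with $|S|<L$, and $i\notin S$. Conditionally on all answers other than $(X_{ij})_{j\in J}$, type $i$ is surprising given $S$ with probability at most
\[2q^L\exp\bigl(-2q^{-2L}\eps^2|J|\bigr).\]
\end{lemma}

\begin{proof}
The vector $\nu_{S\cup\{i\}}$ has at most $q^L$ entries. Conditionally, each is an average of $|J|$ independent indicators, and its mean is the corresponding entry of $\nu_S\otimes\pi$. If $i$ is surprising, some entry differs from its mean by more than $\eps q^{-L}$. Apply Hoeffding's inequality and a union bound.
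\end{proof}

The next lemma is deterministic. It holds for every table and every population.

\begin{lemma}\label{lem:finish}
For all fixed $a<a''\le b''<b$ there is a constant $L\ge2$ with the following property for large $n$. Let $D\subseteq[n]$, with $1\le|D|\le2h^9$, and let $J$ be a nonempty set of available questions. Suppose that
\begin{enumerate}
\item[(i)] $g(D\cap F_u)\ge\gamma|D|/2$ and $\rho_\ell(D\cap F_u)\in[a'',b'']$ for all $u,\ell$;
\item[(ii)] at most two types are $J$-special in $D$ and, if there are two, they have the same fitness and the same answers on $J$.
\end{enumerate}
Then \textsc{Finish}$(D)$ builds a tree of depth $O(\log h)$ with safe and pure leaves.
\end{lemma}

\begin{proof}
Each $\rho_\ell(C\cap F_u)$ is a quotient of two coordinates of $v(C)$, and for $C=D$ the denominator is at least $\gamma/(2W)$. So there is a constant $\eta>0$, independent of $L$, such that
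\begin{equation}\label{eq:eta}
\|v(C)-v(D)\|_2\le\eta\ \Longrightarrow\ C\cap F_0\text{ and }C\cap F_1\text{ are nonempty and safe}.
\end{equation}

\emph{The first step of the procedure.} Let $C\subseteq D$ have size $N>L$. Put $\omega_i=(1,\,v_i-v(C))\in[-1,1]^{d+1}$ and
\[U_{jx}=\frac1N\sum_{i\in C}\bigl(\mathbf 1[X_{ij}=x]-\pi(x)\bigr)\,\omega_i.\]
Since $\sum_{i\in C}(v_i-v(C))=0$, the score of question $j$ is $\sum_x\|U_{jx}\|_2^2$.

If $i\ne i'$ and $i'$ is not special, then $i'$ is not surprising given $\{i\}$. Therefore
\[\Bigl|\frac1{|J|}\sum_{j\in J}\bigl(\mathbf 1[X_{ij}=x]-\pi(x)\bigr)\bigl(\mathbf 1[X_{i'j}=x]-\pi(x)\bigr)\Bigr|\le\eps,\]
because the summand is bounded by $1$ in absolute value and has mean zero under $\nu_{\{i\}}\otimes\pi$. By symmetry and (ii), this bound holds for all but at most $N+2\le2N$ ordered pairs $(i,i')\in C^2$. Expanding the squares shows that the average score over $J$ is at most
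\[\delta_N^2:=q(d+1)(\eps+2/N).\]
Hence the chosen question satisfies $\|U_{jx}\|_2\le\delta_N$ for every $x$.

For $L$ and $n$ large we have $\delta_N\le\pmin/2$. Every class $C_x$ then has size at least $\pmin N/2$, and consequently at most $(1-\pmin/2)N$. Moreover,
\[\|v(C_x)-v(C)\|_2\le2\delta_N/\pmin.\]
Sizes decrease geometrically, so a branch contains $O(\log h)$ such splits. The total change of $v$ along it is at most
\[K\bigl(L^{-1/2}+\sqrt\eps\,\log h\bigr),\]
where $K$ does not depend on $L$ or $n$. Choose $L$ with $KL^{-1/2}\le\eta/2$. Since $\sqrt\eps\log h\to0$, every set reached satisfies the hypothesis of~\eqref{eq:eta}.

\emph{The second step.} Let $C$ be a set reached with $|C|\le L$. If it contains two special types, omit one of them. List the remaining types as $T=\{i_1,\dots,i_s\}$, with the special type first if there is one. None of $i_2,\dots,i_s$ is surprising given its predecessors. Taking the product with $\pi$ preserves $\ell_1$ distances, so the triangle inequality gives
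\[\|\nu_T-\nu_{\{i_1\}}\otimes\pi^{\otimes(s-1)}\|_1\le L\eps.\]
Choose an answer $x$ with $\nu_{\{i_1\}}(x)\ge1/q$, and another answer $x'\ne x$. Consider the column that assigns $x$ to the types with the same fitness as $i_1$, and $x'$ to the others. Its probability under $\nu_T$ is at least $\pmin^L/q-L\eps>0$, so some question of $J$ has this column. By (ii), an omitted type has the same fitness and the same answer as $i_1$. Thus the question divides $C$ into $C\cap F_0$ and $C\cap F_1$, which are safe by~\eqref{eq:eta}.

Every question used splits its node, so it has not been asked above that node.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hit}}

\subsubsection{Analysis of the separation time}

We have $\pmax<\|\pi\|_3<\|\pi\|_2<1$. Fix $\theta$ with $\|\pi\|_3<\theta<\|\pi\|_2$, and set
\[m_-=\lceil\log_{1/\theta}n\rceil,\qquad m_+=\lceil2\log_{1/\|\pi\|_2}n\rceil.\]
There is a constant $c>0$ such that
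\begin{equation}\label{eq:triples}
n^3\|\pi\|_3^{3m}\le n^{-c}\qquad\text{for all }m\ge m_-.
\end{equation}

We use the Chen--Stein bound~\cite[Theorem~1]{AGG}. Let $Z=\sum_eI_e$ be a finite sum of indicators, where each $I_e$ is independent of the family of indicators outside a neighbourhood $B_e\ni e$. Then
\[|\Pr(Z=0)-\exp(-\mathbb EZ)|\le\sum_e\sum_{e'\in B_e}\mathbb EI_e\,\mathbb EI_{e'}+\sum_e\sum_{e'\in B_e\setminus\{e\}}\mathbb E[I_eI_{e'}].\]
For $e\in F_0\times F_1$, let $I_e$ indicate that its two types agree on the first $m$ questions, and let $B_e$ consist of the pairs that share a type with $e$. Then $\mathbb EZ=\mu_m:=|F_0||F_1|\|\pi\|_2^{2m}$, and $Z=0$ exactly when $\tau\le m$. The two sums are at most $n^3\|\pi\|_2^{4m}$ and $n^3\|\pi\|_3^{3m}$. The Cauchy--Schwarz inequality gives $\|\pi\|_2^4\le\|\pi\|_3^3$. By~\eqref{eq:triples},
\[|\Pr(\tau\le m)-\exp(-\mu_m)|\le2n^{-c}\qquad(m\ge m_-).\]
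Since $\mu_{m_-}\to\infty$, monotonicity shows that $\Pr(\tau\le m)$ and $\exp(-\mu_m)$ are both $o(1)$ for $m\le m_-$. So $\tau$ has the stated limit law. Also $\mu_{m_+}\le n^{-2}$, and hence w.h.p.\ $m_-\le\tau\le m_+$.

\subsubsection{Analysis of the algorithm}

Take $L$ from Lemma~\ref{lem:finish} with $a''=(a+a')/2$ and $b''=(b+b')/2$. Fix a deterministic $m\in[m_-,m_+]$. We show that, outside an event of probability $n^{-\Omega(1)}$, steps 1--4 of Section~\ref{sec:alg1} succeed on the first $m$ questions whenever these separate the population. A union bound over the $O(h)$ values of $m$ then covers $m=\tau$.

A pattern of mass at least $1$ has length at most $\log_{1/\pmax}n$. As $\pmax<\theta$, it leaves $\Omega(h)$ of the $m$ questions unused. The patterns at which step 1 can stop form a deterministic family $\mathcal Q$. Their masses lie in $(\pmin2^{\sqrt h},2^{\sqrt h}]$ and add up to $n$, so $|\mathcal Q|\le n$. For $Q\in\mathcal Q$ of length $t$, write $J_Q=\{t+1,\dots,m\}$. Let $k=\lceil h^{9/20}\rceil$ and consider three events.
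\begin{enumerate}
\item[(E1)] Estimates~\eqref{eq:size} and~\eqref{eq:ratio} hold for all heavy patterns.
\item[(E2)] No three types agree on all $m$ questions.
\item[(E3)] For each $Q\in\mathcal Q$ with $|C_Q|\le2^{\sqrt h+1}$, at most $Lk$ types are $J_Q$-special in $C_Q$.
\end{enumerate}
By Lemma~\ref{lem:cells} and~\eqref{eq:triples}, the first two fail with probability at most $1/n$ and $n^{-c}$.

For (E3), fix $Q\in\mathcal Q$ of length $t$ and condition on the answers to the first $t$ questions. This determines $C_Q$ and reveals nothing about the answers on $J_Q$. Suppose that $|C_Q|\le2^{\sqrt h+1}$. If more than $Lk$ types are special, we can choose successively pairs $(i_1,S_1),\dots,(i_k,S_k)$ inside $C_Q$ such that $|S_s|<L$, the type $i_s$ is surprising given $S_s$, and
\[i_s\notin\bigcup_{s'<s}\bigl(S_{s'}\cup\{i_{s'}\}\bigr).\]
Indeed, this union has fewer than $Lk$ elements.

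Fix a sequence of pairs that satisfies the displayed condition. Its first $s-1$ surprise events do not involve the answers of $i_s$. By Lemma~\ref{lem:surprise}, the conditional probability of the $s$th event given them is at most $\exp(-\Omega(h^{3/5}))$, since $\eps^2|J_Q|=\Omega(h^{3/5})$. Each pair can be chosen in at most $(|C_Q|+1)^L=\exp(O(\sqrt h))$ ways. So the probability that such a sequence exists is at most
\[\exp\Bigl(k\bigl(O(h^{1/2})-\Omega(h^{3/5})\bigr)\Bigr)=\exp\bigl(-\Omega(h^{21/20})\bigr)\le n^{-2}.\]
Summing over $\mathcal Q$, we find that (E3) fails with probability at most $1/n$.

Assume now (E1)--(E3) and that the $m$ questions separate the population. Follow any branch, and let $Q$ be its pattern after step 1. This pattern is heavy, so $|C_Q|\le2^{\sqrt h+1}$ and at most $Lk$ types are marked. Each question of step 2 reduces the number of marked types in the current node, whatever the answer. Hence step 2 asks at most $Lk=o(\sqrt h)$ questions, and leaves mass at least
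\[\pmin^{Lk+1}2^{\sqrt h}>h^9.\]
Step 3 does not run out of questions, and stops at a cell $D$ whose mass lies in $(\pmin h^9,h^9]$. Its pattern is heavy, so (E1) gives $1\le|D|\le2h^9$ and condition (i) of Lemma~\ref{lem:finish}.

A type that is $J_Q$-special in $D$ is also $J_Q$-special in $C_Q$, so it is marked. After step 2, the marked types of $D$ agree on all $m$ questions. There are at most two of them by (E2), and they have the same fitness by separation. This is condition (ii). By Lemma~\ref{lem:finish} the interview is perfect, and its depth is at most $\log_{1/\pmax}n+O(\log h)$. Thus w.h.p.\ $\tau^*=\tau$, and $\tau^*$ inherits the limit law of $\tau$.

Finally, take any interview on these questions and follow the branch on which a most likely answer is always given. Up to depth $\log_{1/\pmax}(n/h^8)$ its pattern is heavy, so by~\eqref{eq:size} its cell is nonempty and not pure. An interview with pure leaves therefore has depth at least $\log_{1/\pmax}n-O(\log h)$. \qed

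\subsection{Proof of Theorem~\ref{thm:adv}}

Write the answers as $\pm1$. Every pattern of length at most $t^*=\lfloor h-8\log_2h\rfloor$ is heavy, and those of length $t^*$ have mass less than $2h^8$. Let $G$ be a standard normal variable, with density $\varphi$.

\subsubsection{Analysis above the threshold}

We may assume that $m=\lceil(1+\kappa)m^*\rceil$. Apply Lemma~\ref{lem:cells} with the weights $w_i=g_i\mathbf 1[i\in F_u]$ and all the sets
\[R=\Bigl\{y:\sum_j\sigma_jy_j\ge k\Bigr\},\qquad\sigma\in\{-1,0,1\}^m,\quad k\in\{-m,\dots,m\}.\]
These are $e^{O(h^2)}$ tests, and none of them involves the private characteristics. Assume that the conclusion of the lemma holds. All error terms below are uniform over nodes and over private characteristics.

\paragraph{The effect of one question.} Fix a pattern $Q$ of length $t<t^*$ and a class $F_u$. Let $J$ be the set of unused questions, so that $|J|=(1-o(1))m$. Write $\langle\cdot\rangle$ for the average over $i\in C_Q\cap F_u$ with weights $g_i$. Divide the estimate of Lemma~\ref{lem:cells} by the second estimate of~\eqref{eq:size}. For every $\sigma$ supported on $J$, we find that the distribution function of $\sum_j\sigma_jX_{ij}$ under $\langle\cdot\rangle$ is within $O(h^{-2})$ of that of the same sum of independent uniform signs. In particular,
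\[e_j:=\langle X_{ij}\rangle=O(h^{-2})\qquad(j\in J).\]

For $\sigma\in\{-1,1\}^J$, put $Y_i=|J|^{-1/2}\sum_{j\in J}\sigma_jX_{ij}$. This variable takes values in an interval of length $O(h)$. So its distribution function is at $L^1$ distance $O(1/h)$ from that of a normalized sum of $|J|$ independent signs. The latter tends to $\Phi$ in $L^1$, by the central limit theorem, Chebyshev's inequality and dominated convergence. Consequently, uniformly over $\sigma$ and over $1$-Lipschitz functions $\psi$,
\begin{equation}\label{eq:lip}
\langle\psi(Y_i)\rangle=\mathbb E\psi(G)+o(1).
\end{equation}

Let $P\subseteq[n]$ be any set with $\rho:=\langle\mathbf 1[i\in P]\rangle\in[a,b]$, and put
\[c_j=\bigl\langle(\mathbf 1[i\in P]-\rho)X_{ij}\bigr\rangle.\]
After the answer $\pm1$ to question $j$, the ratio of $P$ within the class $F_u$ becomes
\begin{equation}\label{eq:update}
\rho\pm\frac{c_j}{1\pm e_j}.
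\end{equation}
Choose $\sigma_j\in\{-1,1\}$ with $\sigma_jc_j=|c_j|$. Let $\zeta=z(\rho)$ and
\[\psi(y)=\max\{(1-\rho)(y+\zeta),\,-\rho(y+\zeta)\},\]
which is $1$-Lipschitz. Since $\mathbf 1[i\in P]-\rho$ has average zero,
\[|J|^{-1/2}\sum_{j\in J}|c_j|=\bigl\langle(\mathbf 1[i\in P]-\rho)(Y_i+\zeta)\bigr\rangle\le\langle\psi(Y_i)\rangle.\]
On the other hand $\Pr(G>-\zeta)=\rho$, so
\[\mathbb E\psi(G)=\mathbb E\bigl[(\mathbf 1[G>-\zeta]-\rho)(G+\zeta)\bigr]=\varphi(\zeta).\]
The value $\varphi(\zeta)$ is bounded away from zero for $\rho\in[a,b]$. Therefore~\eqref{eq:lip} yields
\begin{equation}\label{eq:level}
\frac1{|J|}\sum_{j\in J}\frac{|c_j|}{\varphi(z(\rho))}\le\frac{1+o(1)}{\sqrt m}.
\end{equation}

\paragraph{The growth of the potential.} Fix any admissible $P_1,\dots,P_r$. Let $C$ be a node of depth less than $t^*$ at which all $2r$ ratios $\rho_\ell(C\cap F_u)$ lie in $[a,b]$. Let $J'$ consist of the unused questions with $|c_j|\le h^{-1/2}$ for all $2r$ pairs $(u,\ell)$. By~\eqref{eq:level} and Markov's inequality, $|J'|=(1-O(h^{-1/2}))|J|$.

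For $j\in J'$, let $y_j^{u\ell}$ be the larger, over the two answers, of the absolute change in $z(\rho_\ell(\,\cdot\,\cap F_u))$. The derivative of $z$ at $\rho$ is $1/\varphi(z(\rho))$, and it is uniformly continuous on a neighbourhood of $[a,b]$. So~\eqref{eq:update} and~\eqref{eq:level} give
\[y_j^{u\ell}=O(h^{-1/2}),\qquad\frac1{|J'|}\sum_{j\in J'}y_j^{u\ell}\le\frac{1+o(1)}{\sqrt m}.\]
As $\alpha y_j^{u\ell}=o(1)$, the average of $\exp(\alpha y_j^{u\ell})$ over $J'$ is at most $1+(1+o(1))\alpha/\sqrt m$.

For real $s,s'$ we have $\cosh(s+s')\le e^{|s'|}\cosh s$. Thus either answer to question $j$ multiplies the $(u,\ell)$ term of $\Psi(C)$ by at most $\exp(\alpha y_j^{u\ell})$. Summing over $(u,\ell)$ and averaging over $J'$, we see that both children $C'$ of the question chosen by the algorithm satisfy
\begin{equation}\label{eq:pot}
\Psi(C')\le\Bigl(1+(1+o(1))\frac\alpha{\sqrt m}\Bigr)\Psi(C).
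\end{equation}
A relative error $h^{-2}=o(\alpha/\sqrt m)$ in evaluating $\Psi$ is absorbed in this bound.

\paragraph{Induction on the depth.} Fix $\Delta'$ with $\Delta/\sqrt{1+\kappa}<\Delta'<\Delta$, and set
\[a''=\Phi(z(a')-\Delta')>a,\qquad b''=\Phi(z(b')+\Delta')<b.\]
At the root, $\Psi=2r$ and all ratios lie in $[a',b']$. Suppose that~\eqref{eq:pot} holds along the path to a node $C$ of depth $t\le t^*$. Since $\cosh s\ge e^{|s|}/2$,
\[\bigl|z(\rho_\ell(C\cap F_u))-z(\rho_\ell(F_u))\bigr|\le\frac{\ln(4r)}\alpha+(1+o(1))\frac h{\sqrt m}\le\Delta'.\]
So the ratios at $C$ lie in $[a'',b'']$, and~\eqref{eq:pot} applies again at $C$ if $t<t^*$. By induction and~\eqref{eq:size}, every node $D$ of depth $t^*$ satisfies condition (i) of Lemma~\ref{lem:finish} and has size at most $2h^9$.

Take $L$ from that lemma. By Lemma~\ref{lem:surprise}, the probability that some type is $[m]$-special in $[n]$ is at most $(n+1)^L\exp(-\Omega(h^{8/5}))=o(1)$. This event does not involve the private characteristics either. Outside it, condition (ii) holds for every $D$, and \textsc{Finish} completes a perfect interview. This proves (a).

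\subsubsection{Analysis below the threshold}

Removing questions only removes interviews, so we may assume that $m=\lfloor(1-\kappa)m^*\rfloor$. Then $t^*/\sqrt m\to\lambda:=\Delta/\sqrt{1-\kappa}>\Delta$.

Suppose first that $\Delta=z(b)-z(b')$. Choose $p\in(a',b')$ with $z(p)+\lambda>z(b)$, and let every private characteristic be
\[P=\{i:X_i\in R\},\qquad R=\Bigl\{y:\sum_{j=1}^my_j\ge-z(p)\sqrt m\Bigr\}.\]
Apply Lemma~\ref{lem:cells} with this set $R$ and the weights $g_i\mathbf 1[i\in F_u]$. For the empty pattern, the central limit theorem gives $\rho_\ell(F_u)=p+o(1)$, so the population is admissible. For every pattern $Q$ consisting of $t^*$ answers $+1$, it gives
\[\rho_\ell(C_Q)=\Phi(z(p)+\lambda)+o(1)>b.\]
So none of these cells is safe.

In a private interview, follow the branch on which every answer is $+1$. Up to depth $t^*$ the required child always exists, by~\eqref{eq:size}. All nodes are safe, so the branch ends at a leaf of depth less than $t^*$. By~\eqref{eq:size}, the share of $F_u$ in this leaf is $g(F_u)/g([n])+o(1)$, which gives the bound on the goodness.

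If $\Delta=z(a')-z(a)$, choose instead $p\in(a',b')$ with $z(p)-\lambda<z(a)$ and follow the answers $-1$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:non}}

\subsubsection{Analysis above the threshold}

Let $k=\lceil2\log_2h\rceil$ and $B=\lfloor h-11\log_2h\rfloor$. By Lemma~\ref{lem:cells}, w.h.p.\ the $2^k$ cells defined by the first $k$ questions satisfy~\eqref{eq:size} and~\eqref{eq:ratio}. Condition on these answers. Distribute the cells as evenly as possible among $B$ blocks, so that each block contains $(1+o(1))n/h$ types. Reserve for each block its own group of at least $m/(2h)$ further questions.

Call a question of a group a \emph{hit} if, within the corresponding block, exactly the fit types answer $+1$. Questions are hits independently, each with probability $2^{-(1+o(1))n/h}$. The expected number of hits in each group is at least $2^{\kappa n/(2h)}$, so w.h.p.\ every group has one. Our questionnaire consists of the first $k$ questions and the first hit of each group. All its classes are pure.

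This selection inspects the questions of a group only on the corresponding block. Conditionally on everything inspected, the answers of each type to the $B-1$ hits of the other blocks are independent and uniform. Thus the classes are obtained by distributing each set $C\cap F_u$, where $C$ is one of the $2^k$ cells, uniformly at random among $2^{B-1}$ parts. There are $2^{k+B}\le n$ parts in all, each of expected size $\Omega(n2^{-k-B})=\Omega(h^9)$. Apply~\eqref{eq:chernoff} with $\delta=h^{-2}$ and a union bound. W.h.p.\ every part of $C\cap F_u$ has ratios $\rho_\ell(C\cap F_u)+o(1)$, and so is safe by~\eqref{eq:ratio}. This proves (a).

\subsubsection{Analysis below the threshold}

A single type is never safe, so a perfect questionnaire has no class of size one. Fix a set of $k$ questions.

Suppose first that $k\ge2h+4$. If no class has size one, at least $n/2$ types repeat the answers of an earlier type. Given the earlier types, each type does so with probability at most $n2^{-k}$. Hence the questionnaire is perfect with probability at most
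\[2^n(n2^{-k})^{n/2}\le2^{-kn/4}.\]
The sum over all such questionnaires is at most $\sum_{k\ge1}(m2^{-n/4})^k=o(1)$.

Suppose now that $k<2h+4$. Let $F$ be the smaller of $F_0$ and $F_1$, and write $|F|=\beta n$ with $\gamma\le\beta\le1/2$. We bound the probability that no class has size one and $F$ is a union of classes. The law of the partition is invariant under permutations of the types. So this probability is unchanged if we replace $F$ by an independent, uniformly random set of size $\beta n$.

A partition without singletons has at most $n/2$ classes, and a union of size $\beta n$ uses at most $\beta n/2$ of them. With $s=\beta/(1-\beta)\le1$, the number of such unions is at most
\[\sum_{j\le\beta n/2}\binom{\lfloor n/2\rfloor}{j}\le s^{-\beta n/2}(1+s)^{n/2}=2^{H(\beta)n/2}.\]
Since $\binom n{\beta n}\ge2^{H(\beta)n}/(n+1)$, the questionnaire is perfect with probability at most $(n+1)2^{-H(\gamma)n/2}$. The number of questionnaires of this size is at most
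\[(m+1)^{2h+4}\le2^{(2/5+o(1))H(\gamma)n}.\]
A union bound proves (b). \qed

\end{document}
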